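\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{thm}{\bf Theorem}
\newtheorem{lem}{\bf Lemma}
\newtheorem{prop}{\bf Proposition}
\newtheorem{cor}{\bf Corollary}
\theoremstyle{definition}
\newtheorem{defn}{\bf Definition}
\newtheorem{quest}{\bf Question}
\theoremstyle{remark}
\newtheorem{rem}{\bf Remark}

\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\blkdiag}{blkdiag}
\DeclareMathOperator{\rank}{rank}
\newcommand{\Mo}{M_\mathrm{open}}
\newcommand{\Md}{M_\mathrm{des}}
\newcommand{\Mc}{M_\mathrm{c}}
\newcommand{\Mcl}{M_\mathrm{cl}}
\newcommand{\Acl}{A_\mathrm{cl}}
\newcommand{\Gcl}{G_\mathrm{cl}}

\title{\LARGE \bf Canonical compensators for steady-state response assignment: a direct proof rather than an auxiliary stabilization problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

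\begin{document}

\maketitle
\thispagestyle{plain}
\pagestyle{plain}

\begin{abstract}
Jang and Lee recently studied how feedback can assign the moment of a linear plant driven by a signal generator with which it shares no eigenvalue.
Given a solution of a linear equation for the moment of the compensator, they introduced a canonical family of compensators, showed that it realizes the transfer matrix of every moment-assigning compensator, and determined when it contains a stabilizing member.
In this paper, we give short and self-contained proofs of these results under the same assumptions.
The starting point is that the canonical structure only prescribes one block column of two matrices.
Its universality then follows by completing one matrix to full row rank.
Both directions of the stabilizability criterion follow from one identity for the closed-loop matrix, which also yields the gains explicitly.
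\end{abstract}

\section{Introduction}

The moment of a system describes its response to a signal generator.
To be specific, let the linear time-invariant (LTI) system
\begin{equation*}
\dot x = Ax + P\mu, \qquad y = Cx + Q\mu
\end{equation*}
be driven by $\mu = L\omega$, where $\dot\omega = S\omega$.
When $A$ and $S$ have no common eigenvalue, exactly one subspace of the form $x = \Pi\omega$ is invariant, and on it $y = (C\Pi + QL)\omega$.
The matrix multiplying $\omega$ is the \emph{moment}~\cite{astolfi}.
For Hurwitz $A$, it determines the steady-state output.

Moments have mostly served as data to be preserved, both under model reduction~\cite{astolfi} and under stabilizing feedback~\cite{moreschini}.
Jang and Lee~\cite{janglee} proposed to prescribe them by feedback instead.
Their main result assumes that $A$ and $S$ have disjoint spectra and that a linear equation for the moment of the compensator is solvable.
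It concerns a canonical family of compensators and has two parts.
First, the family realizes the transfer matrix of every compensator that assigns the desired moment~\cite[Theorem~3]{janglee}.
Second, it contains a stabilizing member exactly when the plant is stabilizable and detectable and the generator is detectable through the open-loop moment~\cite[Theorem~4]{janglee}.

In~\cite{janglee}, the first part is proved by splitting the compensator state, changing coordinates, identifying the resulting blocks, and padding them.
The second is proved by passing to an auxiliary augmented plant, testing it in two lemmas, and invoking the general theorem on stabilization by output feedback.
Sufficiency in the second part can also be reached through classical regulator theory~\cite{francis,huang}.
On that route, one solves the regulator equations for the deviation from the desired output, checks detectability of the plant--generator cascade, builds an observer-based regulator, and converts it to the canonical form.
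Necessity then requires a separate argument.

In this paper, we prove both parts directly.
The canonical structure amounts to the two equations~\eqref{eq:char}.
With them, universality is obtained from the single formula~\eqref{eq:lift}, with no splitting, change of coordinates, or padding.
The stabilizability criterion is obtained, in both directions, from the single identity~\eqref{eq:key}, with no auxiliary plant and no appeal to a theorem on output feedback or regulation.
Only three textbook facts, listed in Section II-C, are taken for granted.

Several ingredients are due to others.
The canonical family comes from~\cite{janglee} and extends the moment matching models of~\cite{astolfi}.
Decoupling a cascade by a Sylvester equation is standard; see~\cite[Section II-A]{ssc}.
The closest precursor of~\eqref{eq:key} is the proof of~\cite[Lemma~2]{janglee}, which makes a similar computation on one eigenvector.
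The stabilizing compensator that we arrive at is the classical observer-based regulator in other coordinates (Remark~\ref{rem:classical}), and its triangular closed loop is an instance of the separation principle.
What we contribute is the shorter argument.

Section II sets up the problem, and Section III derives the equation for the moment of the compensator.
Section IV proves universality (IV-A) and the stabilizability criterion (IV-B), and then adds two complements that assume observability (IV-C).
An example and a conclusion follow in Sections V and VI.

\emph{Notation:}
Matrices are real, while eigenvectors may be complex.
We write $\sigma(\cdot)$ for the spectrum, $(\cdot)^*$ for the conjugate transpose, $\col(\cdot)$ for vertical concatenation, and $\blkdiag(\cdot)$ for a block diagonal matrix.
An eigenvalue $\lambda$ is \emph{uncontrollable} for $(A,B)$ if $\eta^*A = \lambda\eta^*$ and $\eta^*B = 0$ for some $\eta \neq 0$.
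It is \emph{unobservable} for $(C,A)$ if $A\phi = \lambda\phi$ and $C\phi = 0$ for some $\phi\neq0$.
A pair is stabilizable (detectable) if all its uncontrollable (unobservable) eigenvalues have negative real part, and it is observable if it has no unobservable eigenvalue.

\section{Problem formulation}

\subsection{Open-loop moment}

The plant and the signal generator are
\begin{equation}\label{eq:plant}
\begin{aligned}
\dot x &= Ax + Bu + P\mu, & y &= Cx + Du + Q\mu,\\
\dot\omega &= S\omega, & \mu &= L\omega,
\end{aligned}
\end{equation}
where $x\in\mathbb{R}^n$, $u\in\mathbb{R}^m$, $y\in\mathbb{R}^p$, and $\omega\in\mathbb{R}^\nu$.
As in~\cite{janglee}, we assume throughout that
\begin{equation}\label{eq:standing}
\sigma(A)\cap\sigma(S) = \emptyset.
\end{equation}
The \emph{open-loop moment} is $\Mo := C\Pi + QL$, where $\Pi$ is the unique solution of $\Pi S = A\Pi + PL$.

\subsection{Dynamic compensator \& closed-loop moment}

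A compensator $(F,G,H)$ of order $\rho$ is a system
\begin{equation}\label{eq:comp}
\dot\xi = F\xi + Gy, \qquad u = H\xi, \qquad \xi\in\mathbb{R}^\rho.
\end{equation}
The closed-loop state $\col(x,\xi)$ has the system matrix
\begin{equation*}
\Acl := \begin{bmatrix} A & BH \\ GC & F + GDH \end{bmatrix}.
\end{equation*}
We call the compensator \emph{stabilizing} if $\Acl$ is Hurwitz, and \emph{admissible} if $\sigma(\Acl)\cap\sigma(S) = \emptyset$.
Written by block rows, the closed-loop Sylvester equation is
\begin{subequations}\label{eq:syl}
\begin{align}
\Pi_x S &= A\Pi_x + PL + BH\Pi_\xi, \label{eq:syl-a}\\
\Pi_\xi S &= F\Pi_\xi + G\Mcl, \label{eq:syl-b}
\end{align}
\end{subequations}
where $\Mcl := C\Pi_x + DH\Pi_\xi + QL$.
For an admissible compensator it has a unique solution.
In that case $\Mcl$ is the \emph{closed-loop moment} and $H\Pi_\xi$ is the \emph{moment of the compensator}.
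Given $\Md\in\mathbb{R}^{p\times\nu}$, we say that a compensator \emph{assigns} $\Md$ if it is admissible and $\Mcl = \Md$.

\subsection{Problem statement}

The main result of~\cite{janglee} answers the following questions about the canonical structure recalled in Section IV.

\begin{quest}
Do admissible canonical compensators assign $\Md$, and do canonical compensators represent all compensators that assign it?
\end{quest}

\begin{quest}
When is some canonical compensator stabilizing, and how can it be constructed?
\end{quest}

Our proofs use three standard facts~\cite{kailath,trentelman}.
\begin{enumerate}
\item[(F1)] If $\sigma(A_1)\cap\sigma(A_2)=\emptyset$, then $\Theta\mapsto\Theta A_2 - A_1\Theta$ is bijective.
\item[(F2)] (Pole placement.) For any pair $(A,B)$ and any finite set $\Omega\subset\mathbb{C}$, there is $K$ such that each eigenvalue of $A+BK$ is either uncontrollable or in the open left half-plane and outside $\Omega$. The dual statement holds for $A - JC$.
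\item[(F3)] Minimal realizations of the same transfer matrix are algebraically equivalent, i.e., similar.
\end{enumerate}

\section{Moment assignability}

We first recall how the moment of the compensator enters the closed-loop moment.
The operator below is the moment transfer operator of~\cite{janglee}, which appears in~\cite{ssc} as a steady-state cascade operator.

\begin{defn}
For $M\in\mathbb{R}^{m\times\nu}$, let $\mathcal{T}_S(M) := CX + DM$, where $X$ is the unique solution of $XS = AX + BM$.
\end{defn}

\begin{lem}[{\cite[Theorem~1]{janglee}}]\label{lem:moment}
An admissible compensator assigns $\Md$ if and only if its moment $\Mc = H\Pi_\xi$ satisfies
\begin{equation}\label{eq:Mc}
\mathcal{T}_S(\Mc) = \Md - \Mo.
\end{equation}
\end{lem}

\begin{proof}
By~\eqref{eq:syl-a}, the matrix $X = \Pi_x - \Pi$ solves $XS = AX + B\Mc$.
Hence $\Mcl - \Mo = CX + D\Mc = \mathcal{T}_S(\Mc)$.
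\end{proof}

From now on, $\Mc$ denotes a solution of~\eqref{eq:Mc} and $X$ the associated matrix, so that
\begin{equation}\label{eq:X}
AX + B\Mc = XS, \qquad CX + D\Mc = \Md - \Mo.
\end{equation}

\section{Compensator for steady-state assignment}

\subsection{Canonical structure for moment assignment}

A compensator of order $\rho\ge\nu$ is \emph{canonical} (for $\Mc$) if it has the form
\begin{equation}\label{eq:canon}
\begin{aligned}
\dot\xi_a &= S\xi_a + F_a\xi_b + G_a(y - \Md\xi_a),\\
\dot\xi_b &= F_b\xi_b + G_b(y - \Md\xi_a),\\
u &= \Mc\xi_a + H_b\xi_b,
\end{aligned}
\end{equation}
with $\xi_a\in\mathbb{R}^\nu$, $\xi_b\in\mathbb{R}^{\rho-\nu}$, and free parameters $F_a$, $F_b$, $G_a$, $G_b$, $H_b$.
This form leaves $G$ free, as well as the last $\rho-\nu$ columns of $F$ and $H$, and it prescribes their first $\nu$ columns.
Thus, with $E := \col(I_\nu,0)\in\mathbb{R}^{\rho\times\nu}$, the compensator $(F,G,H)$ is canonical if and only if
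\begin{equation}\label{eq:char}
FE = ES - G\Md, \qquad HE = \Mc.
\end{equation}

The next theorem is~\cite[Theorem~3]{janglee}, with the same $\Mc$ and the same threshold $\rho^*$ as in the proof given there.

\begin{thm}\label{thm:canon}
Suppose that~\eqref{eq:standing} holds.
\begin{enumerate}
\item[(a)] If $\Mc$ satisfies~\eqref{eq:Mc}, then every admissible canonical compensator assigns $\Md$, and its moment is $\Mc$.
\item[(b)] Let $(\tilde F,\tilde G,\tilde H)$, of order $\bar\rho$, assign $\Md$.
Let $Y$ be its matrix $\Pi_\xi$ in~\eqref{eq:syl}, and let $\Mc := \tilde HY$.
Then $\Mc$ satisfies~\eqref{eq:Mc}, and for every $\rho\ge\rho^* := \nu + \bar\rho - \rank Y$ some canonical compensator of order $\rho$ has the transfer matrix of $(\tilde F,\tilde G,\tilde H)$.
If $(\tilde F,\tilde G,\tilde H)$ is minimal, it is algebraically equivalent to any minimal realization of that compensator.
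\end{enumerate}
\end{thm}

\begin{proof}
(a) Take $\Pi_x = \Pi + X$ and $\Pi_\xi = E$.
Since $HE = \Mc$, the equations~\eqref{eq:X} give~\eqref{eq:syl-a} and $\Mcl = \Md$.
Then~\eqref{eq:syl-b} is the first equation of~\eqref{eq:char}.
By admissibility, this solution is the only one.

(b) Lemma~\ref{lem:moment} gives~\eqref{eq:Mc}.
Since $\rho - \nu\ge\bar\rho - \rank Y$, there is $N$ with $\rho-\nu$ columns such that $R := [\,Y\ \ N\,]$ has a right inverse $R^\dagger$.
Note that $RE = Y$, and set
\begin{equation}\label{eq:lift}
\begin{gathered}
G := R^\dagger\tilde G, \qquad H := \tilde HR,\\
F := [\,ES - G\Md \ \ \ R^\dagger\tilde FN\,].
\end{gathered}
\end{equation}
Then~\eqref{eq:char} holds, $RG = \tilde G$, and, by~\eqref{eq:syl-b},
\begin{equation*}
RF = [\,YS - \tilde G\Md\ \ \ \tilde FN\,] = [\,\tilde FY\ \ \ \tilde FN\,] = \tilde FR.
\end{equation*}
Hence $HF^kG = \tilde H\tilde F^k\tilde G$ for all $k\ge0$, so the transfer matrices agree.
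The last claim is (F3).
\end{proof}

In the terminology of~\cite{aoki}, $R$ is an aggregation matrix from the canonical compensator onto the given one.

\begin{rem}
If~\eqref{eq:Mc} has several solutions, one may wish to fix $\Mc$ before $(\tilde F,\tilde G,\tilde H)$ is given.
The claim about transfer matrices then holds for all $\rho\ge\nu+\bar\rho$.
Indeed, take $F_a = 0$ and $G_a = 0$, and let $(F_b,G_b,H_b)$ be $(\tilde F,\tilde G,\tilde H)$ padded with zeros; from a zero initial state, $\xi_a$ stays at zero.
This realization is not admissible.
Neither~\cite[Theorem~3]{janglee} nor part (b) asserts that the realization is admissible, and Proposition~\ref{prop:adm} shows when the one in part (b) can be made so.
\end{rem}

\subsection{Stabilizability}

Let $\Gcl := \col(0,G_a,G_b)$, and define
\begin{equation*}
A_0 := \begin{bmatrix} A & 0\\ 0 & S\end{bmatrix}, \quad
C_0 := [\,C\ \ \Mo\,], \quad
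W := \begin{bmatrix} I_n & -X\\ 0 & -E\end{bmatrix}.
\end{equation*}
The matrix $W$ has full column rank.
By~\eqref{eq:standing}, each eigenvector of $A_0$ has the form $\col(\phi,0)$ or $\col(0,w)$.
Therefore, the unobservable eigenvalues of $(C_0,A_0)$ are those of $(C,A)$ together with those of $(\Mo,S)$.

\begin{lem}\label{lem:key}
If $\Mc$ satisfies~\eqref{eq:Mc}, every canonical compensator satisfies
\begin{equation}\label{eq:key}
\Acl W = WA_0 + \Gcl C_0.
\end{equation}
\end{lem}

\begin{proof}
The first block column of either side is $\col(A,GC)$.
For the second, \eqref{eq:char} and~\eqref{eq:X} give
\begin{equation*}
\Acl\begin{bmatrix} X\\ E\end{bmatrix}
= \begin{bmatrix} AX + B\Mc\\ FE + G(CX + D\Mc)\end{bmatrix}
= \begin{bmatrix} XS\\ ES - G\Mo\end{bmatrix}. \qedhere
\end{equation*}
\end{proof}

We can now prove~\cite[Theorem~4]{janglee}.

\begin{thm}\label{thm:stab}
Suppose that~\eqref{eq:standing} holds and that $\Mc$ satisfies~\eqref{eq:Mc}.
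A stabilizing compensator of the form~\eqref{eq:canon} exists if and only if $(A,B)$ is stabilizable and the pairs $(C,A)$ and $(\Mo,S)$ are detectable.
In that case, order $n+\nu$ suffices.
\end{thm}

\begin{proof}
\textbf{Necessity}:
If $\eta^*A = \lambda\eta^*$ and $\eta^*B = 0$, then $[\,\eta^*\ \ 0\,]\Acl = \lambda[\,\eta^*\ \ 0\,]$.
If $A_0\phi = \lambda\phi$ and $C_0\phi = 0$, then $\Acl W\phi = \lambda W\phi$ by~\eqref{eq:key}.
Hence $\sigma(\Acl)$ contains the uncontrollable eigenvalues of $(A,B)$ and the unobservable eigenvalues of $(C_0,A_0)$.

\textbf{Sufficiency}:
By (F2), choose $K$ and $J = \col(J_1,J_2)$ such that $A + BK$ and $A_0 - JC_0$ are Hurwitz.
Take $\xi_b\in\mathbb{R}^n$ and
\begin{equation}\label{eq:gains}
\begin{aligned}
G_a &= J_2, & F_a &= -G_a(C + DK),\\
G_b &= J_1 - XJ_2, & F_b &= A + BK - G_b(C + DK),\\
H_b &= K.
\end{aligned}
\end{equation}
With $Z := \col(I_n,0,I_n)$, these choices say that
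\begin{equation*}
\Gcl = ZG_b - WJ, \qquad \Acl Z = Z(A + BK).
\end{equation*}
Together with~\eqref{eq:key}, this gives
\begin{equation}\label{eq:tri}
\Acl[\,Z\ \ W\,] = [\,Z\ \ W\,]
\begin{bmatrix} A + BK & G_bC_0\\ 0 & A_0 - JC_0\end{bmatrix}.
\end{equation}
The square matrix $[\,Z\ \ W\,]$ is invertible, because $W$ is injective and the $\xi_b$-rows are $[\,I_n\ \ 0\,]$.
So $\Acl$ is Hurwitz.
\end{proof}

This completes the proof of the main result.
For $\nu = 0$, the argument is the usual proof of stabilization by output feedback.
The generator costs only the second block column of $W$.

Every stabilizing canonical compensator also produces the desired steady state.
Indeed, the solution of~\eqref{eq:syl} found in Theorem~\ref{thm:canon}(a) exists with or without admissibility.
Thus $e := \col(x - (\Pi+X)\omega,\ \xi - E\omega)$ obeys $\dot e = \Acl e$, and $y - \Md\omega = [\,C\ \ DH\,]e$ tends to zero.

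Under the conditions of Theorem~\ref{thm:stab}, the synthesis takes two steps.
\begin{enumerate}
\item \textbf{Pole placement:} Compute $K$ and $J$. They do not depend on $\Md$.
\item \textbf{Moment assignment:} Solve~\eqref{eq:X} for $(X,\Mc)$ and substitute into~\eqref{eq:gains}.
\end{enumerate}

\begin{rem}
The procedure in~\cite{janglee} allows $G_a$ to be chosen arbitrarily.
The same proof gives this freedom with $\xi_b\in\mathbb{R}^{n+\nu}$.
Let $Z := \col(I_{n+\nu},I_{n+\nu})$, $H_b := [\,K\ \ 0\,]$, and
\begin{equation*}
G_b := \begin{bmatrix} J_1 - XJ_2\\ G_a - J_2\end{bmatrix}, \qquad
\Lambda := \begin{bmatrix} A + BK & B\Mc\\ 0 & -I_\nu\end{bmatrix}.
\end{equation*}
Again $\Gcl = ZG_b - WJ$.
The first $n$ rows of $\Acl Z = Z\Lambda$ hold, and the remaining rows define $F_a$ and $F_b$.
Hence~\eqref{eq:tri} holds with the Hurwitz matrix $\Lambda$ in place of $A + BK$.
\end{rem}

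\begin{rem}\label{rem:classical}
For the design~\eqref{eq:gains}, put $\hat\omega := \xi_a$ and $\hat x := \xi_b + (\Pi + X)\xi_a$.
Then $(\hat x,\hat\omega)$ is the state of a Luenberger observer for~\eqref{eq:plant} with gain $\col(J_1 + \Pi J_2, J_2)$, and $u = \Mc\hat\omega + K(\hat x - (\Pi+X)\hat\omega)$.
This is the regulator of~\cite{francis,huang} for the error $y - \Md\omega$.
In particular, the order $n+\nu$ is classical.
\end{rem}

\subsection{Admissibility}

This subsection is not needed for Theorems~\ref{thm:canon} and~\ref{thm:stab}.
It is stated informally in~\cite{janglee} that solvability of~\eqref{eq:Mc} characterizes assignability, and that the canonical form entails no loss of generality for stabilization.
Both statements need an additional hypothesis.

To see this, take $A = -1$, $B = C = L = 1$, and $D = P = Q = S = 0$.
Then $\mathcal{T}_S$ is the identity, but every admissible compensator has $\Mcl = 0$.
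So $\Md = 1$ is not assignable.
Moreover, $(F,G,H) = (-1,0,0)$ is stabilizing and assigns $\Md = 0$, although $(\Mo,S)$ is not detectable.

Observability of $(\Mo,S)$ restores both statements.
It is also necessary for any canonical compensator to be admissible, since by~\eqref{eq:key} the unobservable eigenvalues of this pair belong to $\sigma(\Acl)$.

\begin{cor}
Suppose that~\eqref{eq:standing} holds and that $(\Mo,S)$ is observable.
Some compensator~\eqref{eq:comp} assigns $\Md$ if and only if~\eqref{eq:Mc} is solvable.
It can be chosen stabilizing if and only if, in addition, $(A,B)$ is stabilizable and $(C,A)$ is detectable.
\end{cor}

\begin{proof}
\textbf{Necessity}:
Use Lemma~\ref{lem:moment}.
For any compensator, a left (right) eigenvector of $A$ annihilated by $B$ (by $C$), padded with zeros, is one of $\Acl$.

\textbf{Sufficiency}:
The uncontrollable eigenvalues of $(A,B)$ and the unobservable eigenvalues of $(C_0,A_0)$ lie in $\sigma(A)$, hence outside $\sigma(S)$.
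Choose $K$ and $J$ by (F2) with $\Omega = \sigma(S)$.
Since~\eqref{eq:tri} holds for all $K$ and $J$, the design~\eqref{eq:gains} is admissible, and it is stabilizing under the additional conditions.
Now apply Theorem~\ref{thm:canon}(a).
\end{proof}

\begin{prop}\label{prop:adm}
In Theorem~\ref{thm:canon}(b), suppose that $(\Mo,S)$ is observable.
Then, for every $\rho\ge\rho^*$, the canonical compensator can be chosen admissible, and also stabilizing if $(\tilde F,\tilde G,\tilde H)$ is stabilizing.
\end{prop}

\begin{proof}
Start from~\eqref{eq:lift}, and let the columns of $V$ be a basis of $\ker R$.
Then $HV = 0$ and $FV = V\Phi$ for some $\Phi$.
Let $\tilde A_\mathrm{cl}$ be the closed-loop matrix of $(\tilde F,\tilde G,\tilde H)$.
We have $\Acl\col(0,V) = \col(0,V)\Phi$ and $\blkdiag(I,R)\Acl = \tilde A_\mathrm{cl}\blkdiag(I,R)$.
Hence $\sigma(\Acl) = \sigma(\tilde A_\mathrm{cl})\cup\sigma(\Phi)$.

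For arbitrary matrices $f$ and $g$, add $Vg$ to $G$ and $V[\,-g\Md\ \ f\,]$ to $F$.
This preserves~\eqref{eq:char}, $RF$, and $RG$.
It changes $\Phi$ to $\Phi + [\,-g\ \ f\,]\Psi$, where $\Psi := \blkdiag(\Md,I)V$.
By (F2), it suffices to show that $(\Psi,\Phi)$ is observable.

Suppose that $\Phi\phi = \lambda\phi$ and $\Psi\phi = 0$ with $\phi\neq0$.
Then $V\phi = Ew$ for some $w\neq0$ with $\Md w = 0$.
By~\eqref{eq:char}, $Sw = \lambda w$ and $\Mc w = HV\phi = 0$.
The first equation of~\eqref{eq:X} gives $(\lambda I - A)Xw = 0$, so $Xw = 0$ by~\eqref{eq:standing}.
The second then gives $\Mo w = 0$, which contradicts observability.
\end{proof}

\section{Numerical Example}

Consider the unstable plant $\dot x = x + u + \mu$, $y = x$, with a constant disturbance, so that $S = 0$ and $L = 1$.
Here $\Mo = -1$, $A_0 = \blkdiag(1,0)$, and $C_0 = [\,1\ \ {-1}\,]$.
The gains $K = -2$ and $J = \col(12,6)$ give $A + BK = -1$ and $\sigma(A_0 - JC_0) = \{-2,-3\}$.

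For $\Md = 1/2$, solving~\eqref{eq:X} yields $X = 3/2$ and $\Mc = -3/2$.
By~\eqref{eq:gains},
\begin{equation*}
(F_a,F_b,G_a,G_b,H_b) = (-6,-4,6,3,-2),
\end{equation*}
and therefore
\begin{equation*}
\Acl = \begin{bmatrix} 1 & -3/2 & -2\\ 6 & -3 & -6\\ 3 & -3/2 & -4\end{bmatrix}.
\end{equation*}
Its characteristic polynomial is $(s+1)(s+2)(s+3)$, in agreement with~\eqref{eq:tri}.
The equilibrium is $(x,\xi_a,\xi_b) = (\omega/2,\omega,0)$, so $y$ converges to $\Md\omega$.

\section{Conclusion}

We have reproved the universality theorem and the stabilizability criterion of~\cite{janglee} under their original assumptions, namely disjoint spectra of the plant and the generator and solvability of~\eqref{eq:Mc}.
After the canonical structure is written as~\eqref{eq:char}, the former needs one right inverse and the latter one matrix identity.
When the generator is observable through the open-loop moment, the same formulas also characterize assignability by arbitrary compensators of the form~\eqref{eq:comp}.

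\begin{thebibliography}{9}

\bibitem{astolfi}
A.~Astolfi, ``Model reduction by moment matching for linear and nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~55, no.~10, pp. 2321--2336, 2010.

\bibitem{moreschini}
A.~Moreschini and A.~Astolfi, ``Closed-loop interpolation by moment matching for linear and nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~70, no.~5, pp. 2918--2933, 2025.

\bibitem{janglee}
H.~Jang and J.~G. Lee, ``Steady-state response assignment for a given disturbance and reference: Sylvester equation rather than regulator equations,'' arXiv:2604.01656, 2026.

\bibitem{francis}
B.~A. Francis, ``The linear multivariable regulator problem,'' \emph{SIAM J. Control Optim.}, vol.~15, no.~3, pp. 486--505, 1977.

\bibitem{huang}
J.~Huang, \emph{Nonlinear output regulation: theory and applications}. Philadelphia, PA, USA: SIAM, 2004.

\bibitem{ssc}
J.~W. Simpson-Porco, D.~Astolfi, and G.~Scarciotti, ``Steady-state cascade operators and their role in linear control, estimation, and model reduction problems,'' arXiv:2408.07568, 2024.

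\bibitem{kailath}
T.~Kailath, \emph{Linear systems}. Englewood Cliffs, NJ, USA: Prentice-Hall, 1980.

\bibitem{trentelman}
H.~L. Trentelman, A.~A. Stoorvogel, and M.~Hautus, \emph{Control theory for linear systems}. London, U.K.: Springer, 2001.

\bibitem{aoki}
M.~Aoki, ``Control of large-scale dynamic systems by aggregation,'' \emph{IEEE Trans. Autom. Control}, vol.~13, no.~3, pp. 246--253, 1968.

\end{thebibliography}

\end{document}
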